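# One Swap Bounds Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Privacy (DP) limits how well an adversary can tell whether a sample was used to train a machine learning model. For independent and identically distributed samples, Humphries et al. proved that $(\varepsilon,\delta)$-DP training keeps the membership advantage at or below $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)$. Existing proofs first reduce membership inference to distinguishing two fixed datasets, and then analyze that second problem. We give a direct proof from one symmetry of the membership experiment and one application of the definition of DP. The symmetry exchanges winning and losing, so the adversary's success probability $p$ satisfies $p\le e^\varepsilon(1-p)+\delta$, which is the bound. Separately, we use the same symmetry to show that $\varepsilon$ can be replaced by $\varepsilon/2$, and that the resulting bound is optimal.

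## 1 Introduction

A model trained on personal data can reveal who contributed that data. A Membership Inference Attack (MIA) [13] exploits this: given a model and a sample, it guesses whether the sample was in the training set. Training with Differential Privacy (DP) [2] is the standard defense with a formal guarantee.

Yeom et al. [16] define a membership experiment with independent and identically distributed (IID) samples, and bound the adversary's advantage in it. Erlingsson et al. [3] improve that bound. Humphries et al. [6, Theorem 3.1] improve it again, and their theorem is the subject of this work.

The proofs of this theorem that we know have two stages [5, 6, 8, 10]. One stage reduces membership inference to a problem about two fixed adjacent datasets. The other bounds the advantage in that problem, for example by combining one inequality for each kind of error. We show that the intermediate problem is unnecessary. Each run of the original experiment has a twin in which the attack is asked the same question, the training set is adjacent, and the correct answer is reversed. DP therefore compares the probability of winning directly with the probability of losing.

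This work makes two contributions:

- We prove the theorem of Humphries et al. at full strength in two short paragraphs, using only the definitions (Section 3).
- With a slightly longer argument, we find the optimal bound in the same experiment (Section 4). Section 3 does not depend on this result.

## 2 Preliminaries

This section recalls the experiment, the privacy notion, and the earlier bounds. Table 1 lists our notation. All sets and maps are taken to be measurable.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $\mathcal D$ | Distribution on the sample space $\mathcal Z$ |
| $S=(z_1,\dots,z_n)$ | Training set |
| $A$, $a$ | Randomized training algorithm, and the model it outputs |
| $\mathtt{Att}$ | Attack; answers $0$ (member) or $1$ (non-member) |
| $i\sim[n]$ | $i$ is uniform on $\{1,\dots,n\}$ |
| $p$ | Probability that the attack wins |

### 2.1 Membership Inference Attacks

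Algorithm 1 is the experiment of Yeom et al. The attack may be randomized, with coins independent of everything else.

> **Algorithm 1:** $\mathtt{Exp}(\mathtt{Att},A,n,\mathcal D)$ [16]
>
> 1. Draw $S\sim\mathcal D^n$ and compute $a=A(S)$.
> 2. Toss a fair bit $b$.
> 3. If $b=0$, the *challenge* $z$ is a uniformly chosen entry of $S$. If $b=1$, it is a fresh sample from $\mathcal D$.
> 4. The attack *wins* if $\mathtt{Att}(z,a,n,A,\mathcal D)=b$, and *loses* otherwise.

We omit the constant inputs $n,A,\mathcal D$ from now on. The *membership advantage* is

$$\mathtt{Adv}=2p-1. \tag{1}$$

### 2.2 Differential Privacy in Machine Learning

Two training sets in $\mathcal Z^n$ are *adjacent* if they differ in at most one entry. Throughout, $\varepsilon\ge0$ and $0\le\delta\le1$.

**Definition 2.1** ($(\varepsilon,\delta)$-DP). The algorithm $A$ is $(\varepsilon,\delta)$-DP if every adjacent pair $S,S'$ and every set of models $\mathcal R$ satisfy

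$$\Pr(A(S)\in\mathcal R)\le e^\varepsilon\Pr(A(S')\in\mathcal R)+\delta. \tag{2}$$

Allowing $S=S'$ adds no requirement, since (2) is then automatic.

### 2.3 Earlier Guarantees against Membership Inference

Yeom et al. [16] prove $\mathtt{Adv}\le e^\varepsilon-1$ when $\delta=0$. Erlingsson et al. [3] prove $\mathtt{Adv}\le1-e^{-\varepsilon}(1-\delta)$. The next theorem implies both, and its proof uses neither.

## 3 A Direct Proof of the Bound under the IID Assumption

Our only tool is the pairing of runs shown in Table 2. We swap a training sample with the fresh sample and flip the bit. Either change alone would switch the challenge to the other sample, so together they leave it in place.

**Table 2: A run and its twin**

| Chosen entry of $S$ | Fresh sample | Bit $b$ | Challenge |
|---|---|---|---|
| $s$ | $t$ | $0$ | $s$ |
| $t$ | $s$ | $1$ | $s$ |

**Theorem 3.1** (Humphries et al.'s bound [6]). *If $A$ is $(\varepsilon,\delta)$-DP, then in $\mathtt{Exp}$, for every attack, every $n\ge1$, and every $\mathcal D$,*

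$$\mathtt{Adv}\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}. \tag{3}$$

*Proof.* Let the *run* $\omega=(z_1,\dots,z_n,z',i,b,r)$ list the independent random choices in $\mathtt{Exp}$ other than the coins of $A$. Here $S=(z_1,\dots,z_n)$, $z'\sim\mathcal D$, $i\sim[n]$, and $r$ denotes the attack's coins. The challenge is $z_i$ if $b=0$ and $z'$ if $b=1$. Form $\bar\omega$ from $\omega$ by swapping $z_i$ with $z'$ and flipping $b$. The samples are IID and $b$ is fair, so $\bar\omega$ has the same distribution as $\omega$.

The runs $\omega$ and $\bar\omega$ have adjacent training sets, the same challenge, the same $r$, and opposite correct answers. Hence the set $\mathcal R$ of models on which the attack wins in $\omega$ is exactly the set on which it loses in $\bar\omega$. Let $w(\omega)$ be the probability of winning in $\omega$, over the coins of $A$. For this $\mathcal R$, inequality (2) reads

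$$w(\omega)\le e^\varepsilon\bigl(1-w(\bar\omega)\bigr)+\delta. \tag{4}$$

Taking expectations gives $p\le e^\varepsilon(1-p)+\delta$, that is, $p\le(e^\varepsilon+\delta)/(e^\varepsilon+1)$. By (1), this is (3). $\square$

## 4 The Optimal Bound under the IID Assumption

The proof of Theorem 3.1 is complete, and we now ask whether its constant can be improved. The constant is optimal for distinguishing two fixed adjacent datasets [7, 17], so a reduction to that problem cannot improve it. Inside $\mathtt{Exp}$, we can do better by running the attack on both of the swapped samples.

**Theorem 4.1** (Optimal Bound). *Let $k=e^{\varepsilon/2}$. Under the hypotheses of Theorem 3.1,*

$$\mathtt{Adv}\le\frac{k-1+2\delta}{k+1}. \tag{5}$$

*For each $n,\varepsilon,\delta$, no smaller bound holds for all $\mathcal D$, all $(\varepsilon,\delta)$-DP algorithms, and all attacks.*

*Proof.* The advantage is an average over the attack's coins, so we may fix them. Define the error rates given the model,

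$$\alpha(a)=\Pr(\mathtt{Att}(z_i,a)=1\mid a),\qquad \beta(a)=\Pr(\mathtt{Att}(z',a)=0\mid a).$$

Put $u=(\alpha+\beta)/2$, so that $\mathbb E[u]=1-p$. Let $G$ be the set of models with $(k+1)u\le1$.

Let $W$ be the event that $a\in G$ and the attack answers $0$ on $z_i$ and $1$ on $z'$. Let $L$ be the event that $a\in G$ and it answers $1$ on $z_i$ and $0$ on $z'$. The set $G$ does not depend on the run, so the models that produce $W$ in $\omega$ are those that produce $L$ in $\bar\omega$. Applying (2) and averaging gives $\Pr(W)\le k^2\Pr(L)+\delta$.

Since $z'$ is independent of $(z_i,a)$, the two answers are independent given $a$. The last inequality therefore says

$$\mathbb E\Bigl[\mathbf 1_G\cdot\bigl((1-\alpha)(1-\beta)-k^2\alpha\beta\bigr)\Bigr]\le\delta. \tag{6}$$

On $G$, using $\alpha\beta\le u^2$ and $k\ge1$,

$$\begin{aligned}
(1-\alpha)(1-\beta)-k^2\alpha\beta&\ge1-2u-(k^2-1)u^2\\
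&=\bigl(1-(k+1)u\bigr)\bigl(1+(k-1)u\bigr)\\
&\ge1-(k+1)u.
\end{aligned}$$

Outside $G$, the quantity $1-(k+1)u$ is negative. So (6) implies $1-(k+1)(1-p)\le\delta$, which is (5).

For optimality, let $\mathcal D$ be uniform on $[m]$, and let $v\in\{0,1\}^m$ indicate which values occur in $S$. With probability $\delta$, the algorithm releases $v$. Otherwise it releases $v$ with each bit flipped independently with probability $1/(k+1)$. Replacing one entry of $S$ changes at most two bits of $v$, so each output probability of the noisy branch changes by a factor of at most $k^2=e^\varepsilon$. The algorithm is therefore $(\varepsilon,\delta)$-DP.

Each released bit is correct with probability $c=(k+\delta)/(k+1)$. Let the attack answer $0$ exactly when the released bit at position $z$ is $1$. It then answers $0$ with probability $c$ if $z$ occurs in $S$, and $1-c$ otherwise. A fresh sample is absent from $S$ with probability $(1-1/m)^n$, so

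$$\mathtt{Adv}=(1-1/m)^n(2c-1).$$

This tends to the right-hand side of (5) as $m\to\infty$. $\square$

## 5 Discussion

### 5.1 What the Direct Proof Removes

The original proof [6] has four steps:

1. It introduces a second experiment and proves it equivalent to $\mathtt{Exp}$, treating the order of the training set as irrelevant.
2. It passes to a stronger adversary who knows both candidate datasets.
3. It cites a result to restrict attention to deterministic attacks.
4. It applies DP to a decision region and to its complement, then rearranges and adds the two inequalities.

In Section 3, the remark that $\bar\omega$ is distributed like $\omega$ replaces the first step, and it holds even if $A$ depends on the order of its input. The second and third steps disappear, because the attack is never changed and its coins are part of the run. The fourth becomes the single inequality (4).

The simplification is in the structure of the argument. Averaging (4) separately over $b=0$ and $b=1$ would recover the two familiar inequalities between true and false positive rates. Including $b$ in the symmetry makes it unnecessary to introduce these rates. Each of the two hypotheses, IID sampling and DP, is used once.

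### 5.2 Data Dependencies

The proof of Theorem 3.1 uses IID sampling only to know that swapping $z_i$ with $z'$ preserves the joint distribution of the samples. It therefore proves (3) whenever $(z_1,\dots,z_n,z')$ is exchangeable. One example is drawing the members and the non-member uniformly without replacement from a fixed dataset.

This agrees with the violations of (3) that Humphries et al. [6] report for dependent data. In their mixture example, the members share a subpopulation, while the non-member's subpopulation is drawn independently. The swap changes that joint distribution.

## 6 Related Work

**Proofs of the same bound.** The shortest earlier derivation we know is in the revised paper of Humphries et al. [5]. It quotes two hypothesis-testing inequalities of Kairouz et al. [7], adds them to bound an adversary who knows both datasets, and transfers the result to $\mathtt{Exp}$ in an appendix. Salem et al. [10, Theorem 4] present such a transfer as a reduction between games. Kulynych et al. [8, Section 2.2] reach the same constant through two results: DP implies total variation stability, and that stability implies distributional generalization. All of these use an intermediate problem on two fixed datasets. Other works bound the posterior probability of membership or the precision of an attack [9, 14, 15].

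**Sources of the ideas.** Swapping a training sample with a fresh one is a standard device in the study of stability [1, 12]. Yeom et al. [16, Theorem 1] use it in this very experiment, and theirs is the argument closest to ours. They use the swap to rewrite the false positive rate, and obtain $e^\varepsilon-1$. It is also well known that a uniform input bit of a DP algorithm is guessed wrongly with probability at least $(1-\delta)/(e^\varepsilon+1)$; see, for example, Sealfon [11, Section 5.1]. We claim neither idea. Our step is to merge the swap and the bit flip into one symmetry of $\mathtt{Exp}$, where $b$ is not an input of the algorithm.

The example in Theorem 4.1 is bitwise randomized response, as in RAPPOR [4], combined with the usual disclosure with probability $\delta$ [7]. We are not aware of an earlier statement of (5).

## 7 Conclusion

The bound of Humphries et al. says that an attack's probability of winning is at most $e^\varepsilon$ times its probability of losing, plus $\delta$. In this form it is the definition of DP, applied to a run and its twin and then averaged. The same pairing extends the bound to exchangeable data and yields the optimal constant for IID data.
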